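# The Worst-Case Approximation Ratio of the Central Path of the $L_{1/2}$-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Yao, Zhang, Li, Zeng, and Chen for the $L_{1/2}$-SVM has only a first-order convergence guarantee. We determine how far this can be strengthened toward global optimality. With $m$ features and $n$ samples, every central path, meaning a smooth curve of nondegenerate local minimizers defined for all barrier parameters, ends within a factor $\max\{2,K\sqrt{n+2m}\}$ of the global minimum. Here $K\approx0.7576$ is an explicit algebraic number. The order $\sqrt{m+n}$ is best possible for all $m,n\ge2$, and so is the constant $K$ when $2\le m=o(n)$. In the extremal example, one of two features equals the class label, and the unique central path discards it. For arbitrary descent sequences of stationary points, with a large initial barrier parameter and a fixed reduction factor, the exact worst-case order is $\sqrt{m+n\log n}$.

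## 1. Introduction

A sparse penalty allows a support vector machine (SVM) to select features while it is trained. The $L_1$ penalty gives a linear program [1]. The $L_{1/2}$ penalty [2] promotes sparsity more strongly, but the training problem is then nonconvex. Yao et al. [3] wrote the $L_{1/2}$-SVM as a smooth problem with quadratic constraints and applied a logarithmic barrier method. Their convergence theorem states that limit points are KKT points or Fritz John points. Such conditions say little about the selected features, since the classifier with $w=0$ and the best bias is always a local minimizer.

Related work has followed three directions. The first concerns complexity. Ge et al. [4] proved that global $L_p$ minimization with $0<p<1$ is strongly NP-hard, and they gave an interior point method for approximate KKT points. Further iteration bounds are known for box constraints [5], composite problems over polyhedra [6], and nonconvex constraints [7]. These bounds measure stationarity and give no ratio to the global minimum.

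The second direction studies curves of critical points. Yukawa and Amari [8] did so for $L_p$-regularized least squares as the regularization varies. The third bounds the objective value reached by a local method, as Ye [9] did for nonconvex quadratic programming and Mobahi and Fisher [10] did for Gaussian continuation. We know of no earlier upper or lower bound on the approximation ratio of the barrier method for the $L_{1/2}$-SVM.

This paper makes two contributions. First, we show that the barrier of [3] carries a global guarantee that does not depend on the data or on the balance parameter. Second, we construct matching examples. They show that the worst-case ratio grows with the number of samples even when there are only two features and the $L_1$-SVM finds the exact $L_{1/2}$ optimum. The same order occurs on some central path in a simple Gaussian model with a large balance parameter.

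Several tools are borrowed. Duality estimates and monotonicity along barrier trajectories go back to Fiacco and McCormick [11]. Steering a central path with redundant constraints is an idea of Deza et al. [12] from linear programming. There the constraints lengthen the path, whereas here they change its limiting objective value. We pass from the path to the algorithm by the capture argument in [13].

Section 2 describes the barrier problem. Section 3 states the approximation bounds, Section 4 gives the examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The Barrier Problem of the $L_{1/2}$-SVM

### 2.1. The Model

The data are $x_i\in\mathbb R^m$ and $y_i\in\{-1,1\}$ for $i=1,\dots,n$. Both classes are always assumed present, and $C>0$. Put $a_i=y_ix_i$ and $r_i=a_i^Tw+y_ib-1$. The $L_{1/2}$-SVM minimizes

$$\phi(w,b)=\sum_j|w_j|^{1/2}+CL(w,b),\qquad L(w,b)=\sum_i\max\{-r_i,0\}.\tag{1}$$

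Its minimum $\phi^*$ satisfies $0<\phi^*\le nC$. The $L_1$-SVM uses $|w_j|$ in place of $|w_j|^{1/2}$.

Following [3], let $z=(w,\xi,t,b)$ and $p_i=r_i+\xi_i$. Let $\Omega$ be the open set on which all $t_j>|w_j|^{1/2}$ and all $p_i,\xi_i>0$. For $\mu>0$ the barrier function is $\Phi_\mu=f-\mu H$, where

$$f(z)=\sum_jt_j+C\sum_i\xi_i,\qquad H(z)=\sum_j\ln\big((t_j^4-w_j^2)t_j\big)+\sum_i\ln(p_i\xi_i).\tag{2}$$

Every coordinate of $z\in\Omega$ is $O(1+f(z)^2)$. For $b$, this follows from $p_i>0$ in both classes. Thus $H$ is at most a constant times $\ln(2+f)$, and the sublevel sets of $\Phi_\mu$ are compact subsets of $\Omega$.

The function $\Phi_\mu$ is described as convex in [3]. It is not convex in general, and our proofs do not use that assertion.

### 2.2. Stationary Points

For $\tau\ge5$ define

$$G(\tau)=\frac{\sqrt{(\tau-1)(\tau-5)}}{2\tau^2}.$$

The sign of $G'$ is that of $9\tau-10-\tau^2$. Hence $G$ increases up to $\tau_*=(9+\sqrt{41})/2\approx7.70$ and decreases afterward. Our constants are

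$$\kappa=G(\tau_*)\approx0.035868,\qquad K=4\sqrt\kappa\approx0.7576.$$

Given $z$ and $\mu$, write

$$\tau_j=\frac{t_j}{\mu},\quad\alpha_i=\frac{\mu}{p_i},\quad D=\sum_i\alpha_i,\quad g=\sum_i\alpha_ia_i,\quad E=\sum_i\alpha_i\xi_i.$$

**Lemma 1.** *At a stationary point of $\Phi_\mu$, each $\tau_j\ge5$, and $w_j$ and $g_j$ have the same sign. Moreover, for every $(\tilde w,\tilde b)$,*

$$(C-\alpha_i)\xi_i=\mu,\qquad\sum_{y_i=1}\alpha_i=\sum_{y_i=-1}\alpha_i=\frac D2,\tag{3}$$

$$t_j^4-w_j^2=\frac{4t_j^4}{\tau_j-1}\ge(5\mu)^4,\qquad w_jg_j=\frac{\mu(\tau_j-5)}2,\qquad\mu|g_j|=G(\tau_j)\le\kappa,\tag{4}$$

$$\mu\sum_j(\tau_j-5)+2E=2D+2n\mu,\tag{5}$$

$$f(z)\le2D+(5m+3n)\mu,\qquad D\le CL(\tilde w,\tilde b)+\frac{\kappa\|\tilde w\|_1}{\mu},\tag{6}$$

$$|w_j|^{1/2}\ge t_j-5\mu,\qquad0\le f(z)-\phi(w,b)\le(5m+2n)\mu.\tag{7}$$

*Proof.* The equations for $\xi$ and $b$ are (3). Those for $t_j$ and $w_j$ are

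$$1=\frac{4\mu t_j^3}{t_j^4-w_j^2}+\frac{\mu}{t_j},\qquad g_j=\frac{2\mu w_j}{t_j^4-w_j^2}.$$

The first gives $\tau_j\ge5$ and $w_j^2=t_j^4(\tau_j-5)/(\tau_j-1)$. The sign assertion and (4) follow by substitution.

Next, $g^Tw=\sum_i\alpha_i(p_i-\xi_i+1)=n\mu-E+D$, which is (5). Since $C\sum_i\xi_i=E+n\mu$, the first part of (6) follows. The second follows from $0<\alpha_i<C$ and

$$D=\sum_i\alpha_i(1-a_i^T\tilde w-y_i\tilde b)+g^T\tilde w.$$

For (7), use $((\tau-5)/(\tau-1))^{1/4}\ge(\tau-5)/\tau$ and $\xi_i-\max\{-r_i,0\}=\min\{p_i,\xi_i\}\le2\mu/C$. □

### 2.3. Central Paths and Monotone Runs

**Definition 2.** A *regular arc* is a smooth curve $z(\mu)$, defined on an interval, of stationary points of $\Phi_\mu$ with positive definite Hessian. A *central path* is a regular arc on $(0,\infty)$. Its *value* is $\lim_{\mu\downarrow0}f(z(\mu))$.

The limit exists by Lemma A.1. By (7), it is also the limit of $\phi$ along the path. We do not assume that every instance has a central path.

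**Definition 3.** Let $0<\beta<1$, $\mu_0\ge\phi^*$, and $\mu_k=\beta^k\mu_0$. A *monotone run* is a sequence of stationary points $z^k$ of $\Phi_{\mu_k}$ such that

$$\Phi_{\mu_{k+1}}(z^{k+1})\le\Phi_{\mu_{k+1}}(z^k).\tag{8}$$

Its *value* is $\limsup_kf(z^k)$.

Monotone runs always exist. They describe any solver that descends from the previous point to a stationary point of the next subproblem.

By *the algorithm* we mean Algorithm 4 of [3] with its final stopping test ignored. It starts in $\Omega$ with positive multipliers satisfying [3, (26)], and it solves the subproblem for $\mu_k$ to tolerance $\beta^k\epsilon_0$. We again write $z^k$ for the point returned. We use three of its properties.

- **(P1)** Inner steps stay in $\Omega$ and do not increase $\Phi_\mu$.
- **(P2)** On a compact subset of $\Omega$, the inner stopping test implies $\|\nabla\Phi_{\mu_k}(z^k)\|=O(\epsilon_0)$.
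- **(P3)** While $(z,\mu)$ stays in a compact subset of $\Omega\times(0,\infty)$, each step has length $O(\|\nabla\Phi_\mu(z)\|)$.

The line search gives (P1). For (P2), the test [3, (29)] puts each multiplier within $O(\epsilon_0)$ of $\mu$ divided by its constraint value, and its remaining rows then bound the gradient. For (P3), a step is a fraction of $-S^{-1}\nabla\Phi_\mu$, where $S$ is the Newton matrix of [3]. On the compact set, the safeguards [3, (24)–(28)] keep the multipliers bounded away from zero. The sum of squares identity [3, (B.1)] then makes $S$ uniformly positive definite.

## 3. The Approximation Ratio

### 3.1. Upper Bounds

The next two theorems are proved in Appendix A.

**Theorem 4.** *For every $(\tilde w,\tilde b)$, the value of any central path is at most*

$$2CL(\tilde w,\tilde b)+K\sqrt{(n+2m)\|\tilde w\|_1}.\tag{9}$$

*In particular, it is at most $\max\{2,K\sqrt{n+2m}\}\,\phi^*$.*

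**Theorem 5.** *Let $N=m+n\ln(2n)$. The value of any monotone run is at most $(4+3\sqrt N/\beta)\phi^*$. For fixed data, starting point, $\beta$, and $\mu_0\ge\phi^*$, the same bound on $\limsup_kf(z^k)$ holds for the algorithm if $\epsilon_0$ is sufficiently small.*

### 3.2. Sharpness

Let $R(m,n)$ be the supremum of the value divided by $\phi^*$, taken over all instances of size $(m,n)$ and all their central paths. Define $R_\beta(m,n)$ in the same way for monotone runs. Our main result is proved in Appendix C.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $m,n\ge2$ and $0<\beta<1$,*

$$c\sqrt{m+n}\le R(m,n)\le\max\{2,K\sqrt{n+2m}\},$$

$$c\sqrt{m+n\ln n}\le R_\beta(m,n)\le4+\frac3\beta\sqrt{m+n\ln(2n)}.$$

*If $n\to\infty$ and $2\le m=o(n)$, then $R(m,n)=(K+o(1))\sqrt n$.*

## 4. Examples

The results of this section are proved in Appendix C.

### 4.1. A Feature Equal to the Label

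In the first example, feature 1 is the label itself. Feature 2 has a very large margin on all samples but two.

**Theorem 7.** *Fix $0<\varepsilon<1$ and let $n$ be sufficiently large. Put $F=(1-\varepsilon)K\sqrt n$ and let $C\ge F$. Let $x_i=y_i(1,u_i)$, where $u_i=F^{-2}$ for one sample of each class and $u_i=n^2$ otherwise.*

(i) *The unique solution of both the $L_{1/2}$-SVM and the $L_1$-SVM is $w=(1,0)$, $b=0$, and $\phi^*=1$.*

(ii) *For each $\mu\ge1$, $\Phi_\mu$ has exactly one stationary point.*

(iii) *There is exactly one central path. Along it $w\to(0,F^2)$, and its value is $F$.*

The $n-2$ easy samples have zero loss at both classifiers. Their barrier terms nevertheless hold the path on feature 2 until $w_1$ is trapped near zero.

### 4.2. Redundant Features

In the second example, every feature separates the data by itself, and the path discards them all. No symmetry among the features is needed.

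**Theorem 8.** *Let $m\ge4n$ and $C=\sqrt m/(11n)$. Suppose that the class sizes differ by at most one and that $0.9\le y_ix_{ij}\le1$ for all $i,j$. Then there is a central path along which $w\to0$, and its value is at least $\phi^*\sqrt m/18$. If $m\ge2n^3$, this is the only central path, and $\Phi_\mu$ has exactly one stationary point for each $\mu\ge nC$.*

### 4.3. A Harmful Descent Step

Moving to a lower local minimizer of one subproblem can produce a worse final value than any central path.

**Theorem 9.** *Let $n$ be sufficiently large and $C=F=\frac13\sqrt{\kappa n\ln n}$. Let $x_i=y_i(1,u_i)$, where $u_i=F^{-2}$ for one sample of each class and $u_i=\sqrt n$ otherwise. Then $\phi^*=1$, and for every $\beta$ there is a monotone run of value $F$ consisting of nondegenerate local minimizers.*

### 4.4. Gaussian Data

The constant $K$ also governs a model with standardized features and no constructed outliers.

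**Theorem 10.** *Let $s_1,\dots,s_n$ be independent standard normal variables, $y_i=\operatorname{sign}s_i$, $x_i=(y_i,s_i)$, and $C\ge\sqrt n$. As $n\to\infty$, the probability that some central path has $w_1\to0$ tends to*

$$(1+\lambda)e^{-\lambda}\approx0.595,\qquad\lambda=\frac1{8\kappa\sqrt{2\pi}}.$$

*The value of such a path has order $\sqrt n$ in probability, whereas $\phi^*\le1$.*

We do not assert that the central path is unique in this model.

### 4.5. Behavior of the Algorithm

**Proposition 11.** *Suppose that a central path $z(\mu)$ exists and that $\Phi_{\mu_0}$ has only one stationary point. Fix any starting point, $\eta>0$, and $\mu_{\min}\in(0,\mu_0)$. If $\beta$ is sufficiently close to $1$ and $\epsilon_0$ is sufficiently small, the algorithm satisfies $\|z^k-z(\mu_k)\|\le\eta$ whenever $\mu_k\ge\mu_{\min}$.*

With such parameters, the algorithm comes arbitrarily close to the poor classifier of Theorem 7 from any given starting point. The same holds for Theorem 8 when $m\ge2n^3$.

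## 5. Conclusions

The first-order guarantee for the $L_{1/2}$-SVM barrier method can be strengthened to a global one. Its exact order is $\sqrt{m+n}$ for central paths and, at fixed $\beta$, $\sqrt{m+n\log n}$ for monotone runs.

The analysis also suggests a repair. Give the sample terms of $H$ the weight $1/n$, so that $\alpha_ip_i=(C-\alpha_i)\xi_i=\mu/n$. Then $n$ is replaced by $1$ in (5), (6), and Lemma A.1, and the ratio in Theorem 4 becomes $\max\{2,K\sqrt{2m+1}\}$. The existence proof for Theorem 8 still applies, so the order $\sqrt m$ remains necessary.

Our lower bounds for the specific Newton iteration of [3] require $\beta$ near $1$, and we do not claim that this iteration makes the jump in Theorem 9. The sharp constant in $R(m,n)$ outside the range $m=o(n)$ remains open.

## Appendix

## A. Proofs of the Upper Bounds

Let $Q=\nabla^2\Phi_\mu$ at a stationary point. Its $(t,\xi)$ block is diagonal. By (3) and (4),

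$$Q_{t_jt_j}=\frac{\tau_j^2-5\tau_j+5}{\mu\tau_j^2}\in\Big(0,\frac1\mu\Big),\qquad Q_{\xi_i\xi_i}=\frac{\alpha_i^2+(C-\alpha_i)^2}{\mu}\in\Big(0,\frac{C^2}\mu\Big).\tag{A.1}$$

**Lemma A.1.** *On a regular arc, $\frac d{d\mu}f(z(\mu))\ge m+n$. Also $\Phi_\nu(z(\nu))\le\Phi_\nu(z(\mu))$ whenever $\nu\le\mu$.*

*Proof.* Differentiating $\nabla f=\mu\nabla H$ gives $Qz'=\nabla f/\mu$. Hence

$$\frac d{d\mu}f(z(\mu))=\frac1\mu\nabla f^TQ^{-1}\nabla f=\frac1\mu\max_v\big(2\nabla f^Tv-v^TQv\big).$$

Restrict $v$ to the $(t,\xi)$ coordinates and apply (A.1). This gives the first claim. The second follows from $\frac d{d\mu}\Phi_\nu(z(\mu))=(1-\nu/\mu)\frac d{d\mu}f(z(\mu))$. □

**Lemma A.2.** *If $\bar z$ is stationary for $\Phi_\mu$, then $H(z)-H(\bar z)\le f(z)/(2\mu)+2N$ for all $z\in\Omega$.*

*Proof.* Put $x=f(z)/\mu$, and use bars for quantities at $\bar z$. By (4) and concavity of the logarithm, the feature terms contribute at most

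$$5\sum_j\ln\frac{t_j}{5\mu}\le5m\ln\frac{x}{5m}\le\frac x4+2m.$$

For the sample terms, (3), (4), and $\|w\|_1\le f(z)^2$ give

$$\sum_i\Big(\frac{p_i}{\bar p_i}+\frac{\xi_i}{\bar\xi_i}\Big)=\frac{\bar g^Tw-\bar D+C\sum_i\xi_i}{\mu}\le\kappa x^2+x.$$

They therefore contribute at most $2n\ln((x+\kappa x^2)/(2n))$. Write $x=8nq$. Since $n\ge2$, the argument of this logarithm is

$$4q+32\kappa nq^2\le2n(q+q^2)\le2ne^q.$$

The sample contribution is thus at most $x/4+2n\ln(2n)$. □

### A.1. Proof of Theorem 4

By Lemma A.1 and (6), for every $\mu>0$ the value is at most

$$f(z(\mu))-(m+n)\mu\le2CL(\tilde w,\tilde b)+\frac{2\kappa\|\tilde w\|_1}{\mu}+2(n+2m)\mu.$$

The infimum over $\mu$ is (9). For the last assertion, take a global minimizer and use $\|\tilde w\|_1^{1/2}\le\sum_j|\tilde w_j|^{1/2}$. □

### A.2. Proof of Theorem 5

Let $k$ be the first index with $\mu_k\le\phi^*/(10\sqrt N)$. Put $\mu=\mu_k$ and $\bar z=z^k$, so that $\mu>\beta\phi^*/(10\sqrt N)$. For $0<s\le\mu$ define

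$$B=\frac f{2\mu}+2N+H(\bar z)-H,\qquad V_s=f+\frac{2\mu s}{2\mu-s}B.$$

Lemma A.2 gives $B\ge0$. Thus $V_s\ge f$, and $V_s$ is nondecreasing in $s$. Moreover, $\Phi_s$ differs by a constant from $(1-s/(2\mu))V_s$. For $l\ge k$, condition (8) therefore gives

$$V_{\mu_{l+1}}(z^{l+1})\le V_{\mu_{l+1}}(z^l)\le V_{\mu_l}(z^l).$$

Hence $f(z^l)\le V_\mu(z^k)$ for all $l\ge k$. Applying (6) with a global minimizer, we obtain

$$V_\mu(\bar z)=2f(\bar z)+4N\mu\le4\phi^*+\frac{4\kappa(\phi^*)^2}{\mu}+14N\mu\le\Big(4+\frac{2.9}\beta\sqrt N\Big)\phi^*.$$

For the algorithm, (8) holds by (P1). Induction on sublevel sets places $z^k$ in a compact subset of $\Omega$ that does not depend on $\epsilon_0$. By (P2), its distance from the stationary points in that set tends to zero with $\epsilon_0$. Repeat the argument with $\bar z$ the nearest such point. The extra term is $V_\mu(z^k)-V_\mu(\bar z)=2(\Phi_\mu(z^k)-\Phi_\mu(\bar z))$, which tends to zero. It is absorbed by replacing $2.9$ with $3$. □

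## B. Construction of Regular Arcs

At a stationary point, (4) gives

$$Q_{w_jw_j}=\frac{(\tau_j-1)(\tau_j-3)}{4\mu^3\tau_j^4},\qquad Q_{w_jt_j}^2=\frac{(\tau_j-5)(\tau_j-1)^3}{4\mu^4\tau_j^6}.$$

Eliminate the block (A.1). Then $Q$ is positive definite exactly when the following form in $(v,v_0)\in\mathbb R^{m+1}$ is positive definite:

$$\sum_jh_jv_j^2+\Sigma,\qquad\Sigma=\sum_i\frac{\mu(a_i^Tv+y_iv_0)^2}{p_i^2+\xi_i^2},\qquad h_j=\frac{(\tau_j-1)(9\tau_j-10-\tau_j^2)}{4\mu^3\tau_j^4(\tau_j^2-5\tau_j+5)}.\tag{B.1}$$

In particular, $Q$ is positive definite if all $\tau_j<\tau_*$. For $\tau_j\ne\tau_*$,

$$\frac{g_j^2}{h_j}=\mu\chi(\tau_j),\qquad\chi(\tau)=\frac{(\tau-5)(\tau^2-5\tau+5)}{9\tau-10-\tau^2},\tag{B.2}$$

and $\chi(\tau)\le-(\tau-5)$ when $\tau>\tau_*$.

**Lemma B.1.** *Consider a stationary point with $D\le C$.*

(i) *For all $i$, $r_i\ge0$ and $\mu/C\le\xi_i\le2\mu/C\le p_i$. Also $E\le2\mu$.*

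(ii) *Fix $\tau_0\in(5,\tau_*)$. Suppose that $m=2$, $\{j,k\}=\{1,2\}$, and $\tau_j\le\tau_0$. If $n$ is sufficiently large in terms of $\tau_0$, then $Q$ is positive definite and*

$$|w_k|^{1/2}\ge\mu(\tau_k-5)\ge2D+2(n-4)\mu.\tag{B.3}$$

*Proof.* By (3), $\alpha_i\le D/2\le C/2$, which gives (i). Inequality (B.3) follows from (5), (7), $E\le2\mu$, and $\tau_j<8$.

By (i), $\sum_i(\xi_i/p_i)^2\le\sum_i\xi_i/p_i=E/\mu\le2$. Since $g^Tv=\sum_i\alpha_i(a_i^Tv+y_iv_0)$, the Cauchy–Schwarz inequality gives $(g^Tv)^2\le(n+2)\mu\Sigma$. A second application, using (B.2), gives

$$(g_kv_k)^2=(g^Tv-g_jv_j)^2\le\mu\big(n+2+\chi(\tau_j)\big)(\Sigma+h_jv_j^2).$$

By (B.2) and (B.3), $-h_kv_k^2\le(g_kv_k)^2/(2(n-4)\mu)$. The function $\chi$ is bounded on $[5,\tau_0]$. For large $n$, the form (B.1) is therefore at least $\frac13(\Sigma+h_jv_j^2)$. If this vanishes, then $v_j=0$ and $g_kv_k=0$. As $g_k\ne0$, we get $v=0$ and then $v_0=0$. □

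**Lemma B.2.** *Let $\mu>0$ and the vectors $a_i$ depend smoothly on a parameter in an interval, with $C$ and the labels fixed. Call a stationary point admissible if it satisfies a given finite list of continuous weak inequalities. Suppose that every admissible point satisfies them strictly and has $Q$ positive definite. Then the admissible points form finitely many disjoint smooth curves, each defined on the whole interval.*

*Proof.* Work on a compact subinterval. By (6) and $D<nC$, stationary points are bounded. They stay away from the boundary of $\Omega$ by (4) and $p_i,\xi_i\ge\mu/C$. The admissible set is therefore compact. By the implicit function theorem and the strict inequalities, its projection to the parameter is a local homeomorphism. It is thus a finite covering of an interval, and the claim follows. □

The implicit function theorem also shows that two central paths that meet at some $\mu$ coincide.

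## C. Proofs of the Lower Bounds

Consider data $x_i=y_i(1,u_i)$ with all $u_i>0$. Let $u^+$ and $u^-$ be the smallest $u_i$ in the two classes, and put

$$\delta=\frac{u^++u^-}2,\qquad F=\delta^{-1/2}.$$

The two samples attaining $u^\pm$ give

$$L(w,b)\ge2\max\{1-w_1-\delta w_2,0\}.\tag{C.1}$$

Suppose that $\delta<1\le C$. By (C.1), the $L_1$ objective is at least $1$, with equality only at $w=(1,0)$, $b=0$. The same holds for $\phi$, since $\phi\le1$ implies $|w_j|^{1/2}\ge|w_j|$. This proves Theorem 7(i) and the equality $\phi^*=1$ in Theorem 9.

**Lemma C.1.** *Fix $0<\varepsilon<1$, and define $\tau_0\in(5,\tau_*)$ by $G(\tau_0)=(1-\varepsilon)\kappa$. Let $n$ be sufficiently large in terms of $\varepsilon$. Suppose that $C\ge F$ and that at most $\sqrt n$ samples have $u_i\le n^{1/4}\delta$. Put*

$$J=\begin{cases}(0,\infty)&\text{if }F\le(1-\varepsilon)K\sqrt n,\\(0,(1-\varepsilon)\kappa/F]&\text{otherwise.}\end{cases}$$

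*For each $\mu\in J$, exactly one stationary point has $\tau_1\le\tau_0$ and $D\le C$. These points form a regular arc on which $w\to(0,F^2)$ and $f\to F$ as $\mu\downarrow0$.*

*Proof.* Use the family $a_i=(\theta,u_i)$ for $0\le\theta\le1$. Call a stationary point admissible if $\tau_1\le\tau_0$ and $D\le C$. At such a point $Q$ is positive definite by Lemma B.1. Also $w_1\ge0$ and $w_2>0$, since $g_1=\theta D\ge0$ and $g_2>0$.

*Step 1: bounds on $D$.* We claim that every admissible point satisfies

$$D<F,\qquad\mu D\le\frac{(1+n^{-1/8})F^2}{16(n-4)}.\tag{C.2}$$

Put $\omega=\delta w_2$. Then (B.3) reads

$$2D+2(n-4)\mu\le F\sqrt\omega.\tag{C.3}$$

If $\omega\le1+n^{-1/8}$, then (C.2) follows from (C.3) and the arithmetic–geometric mean inequality.

Suppose instead that $\omega>1+n^{-1/8}$. The smallest values of $r_i$ in the two classes sum to $2(\theta w_1+\omega-1)$. So in one class, every sample has $r_i\ge\omega-1\ge\omega n^{-1/8}/2$. Those with $u_i>n^{1/4}\delta$ also have $r_i\ge(n^{1/4}-2)\omega$, because $u^\pm\le2\delta$. Summing $\alpha_i\le\mu/r_i$ over that class gives

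$$D\le\frac{2\mu}\omega\Big(2n^{5/8}+\frac n{n^{1/4}-2}\Big)\le\frac{3n^{3/4}\mu}\omega.$$

By (C.3), $\mu\le F\sqrt\omega/(2(n-4))$. Hence $D=O(n^{-1/4}F)$ and $\mu D=O(n^{-5/4}F^2)$, with absolute constants. This proves (C.2).

*Step 2: continuation.* We have $G(\tau_1)=\theta\mu D$. If $\theta=0$ or $\mu\in J$, then (C.2) gives $G(\tau_1)<(1-\varepsilon)\kappa$ and $D<C$. Both admissibility inequalities are therefore strict.

Take $\theta=0$ and $\mu$ large. Every stationary point is admissible, since $\tau_1=5$ and $D\le\kappa/(\mu\min_iu_i)$. For fixed $w_2$, the stationarity equations for the other variables have a unique, nondegenerate solution. Indeed, $w_1=0$, the equations for $t$ determine $t$, and $\Phi_\mu$ is strictly convex in $(\xi,b)$. Eliminating these variables leaves a smooth coercive function of $w_2$ whose critical points are all nondegenerate minima. Such a function has exactly one critical point.

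Now apply Lemma B.2 three times: vary $\mu$ at $\theta=0$, then vary $\theta$ at a fixed $\mu\in J$, and finally vary $\mu\in J$ at $\theta=1$. This gives the unique arc.

*Step 3: the limit.* We have $0\le w_1\le\tau_0^2\mu^2\to0$. Since all $r_i\ge0$, we have $L=0$ and $\omega\ge1-w_1$. If $\omega>1$, the class considered in Step 1 gives $D\le2n\mu/(\omega-1)$, while (6) gives $F\le t_2\le2D+(10+3n)\mu$. These inequalities force $\omega\to1$. Finally, $f\to F$ by (7). □

### C.1. Proof of Theorem 7

Lemma C.1 supplies a central path with the stated limit. It remains to show that, for $\mu\ge1$, every stationary point has $D\le C$ and $\tau_1\le\tau_0$.

At such a point $w_1,w_2>0$ and $D=g_1\le\kappa/\mu\le C$. By (5), (7), and Lemma B.1(i),

$$t_1\le3n\mu,\qquad\sqrt{w_1}+\sqrt{w_2}\ge(2n-4)\mu.$$

The Cauchy–Schwarz inequality gives

$$w_1+\delta w_2\ge\frac{(2n-4)^2\mu^2}{1+F^2}\ge2n\mu^2.$$

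One of the two samples with $u_i=\delta$ has $r:=r_i\ge w_1+\delta w_2-1$. Thus $r\ge n\mu^2$ and $w_1\le2r$. The multipliers of the samples with $u_i=n^2$ sum to at most $g_2/n^2\le\kappa/(n^2\mu)$. By (3),

$$D\le\frac{2\mu}r+\frac{2\kappa}{n^2\mu}.$$

It follows that

$$G(\tau_1)=\mu D\le\frac3n,\qquad\tau_1-5=\frac{2w_1D}\mu\le8+36\kappa<10.$$

Since $G$ has a positive minimum on $[\tau_0,15]$, we get $\tau_1<\tau_0$ for large $n$. Lemma C.1 now gives (ii), and uniqueness of the central path follows. □

### C.2. Proof of Theorem 8

Replace $a_i$ by $\theta a_i$ for $0\le\theta\le1$. Call a stationary point admissible if all $\tau_j\le\tau_*$. Note that $g_l\ge0.9g_j\ge0$ for all $j,l$.

Suppose that some $\tau_j=\tau_*$. Then $\mu D\ge\kappa$, and $G(\tau_l)\ge0.9\kappa>G(6)$ for all $l$. Hence every $\tau_l>6$. By (5) and $m\ge4n$, we obtain $D\ge m\mu/4$. Therefore

$$D^2\ge\frac{\kappa m}4>\frac m{121}=(nC)^2,$$

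which contradicts $D<nC$. So admissible points have all $\tau_j<\tau_*$, and $Q$ is positive definite there.

At $\theta=0$ there is exactly one stationary point. It has $w=0$ and $t_j=5\mu$, and it is admissible. Apply Lemma B.2 first in $\theta$ and then in $\mu$. This gives a unique admissible central path, on which $|w_j|\le\tau_*^2\mu^2\to0$. Its value is at least $2C\lfloor n/2\rfloor\ge2\sqrt m/33$. A single feature with weight $10/9$ shows that $\phi^*\le\sqrt{10/9}$. The ratio is thus at least $\sqrt m/18$.

For uniqueness, let $\mu\ge nC$. At every stationary point, (5) gives $\sum_l(\tau_l-5)\le2n+2$. If some $\tau_j>\tau_*$, then $G(\tau_l)\ge0.9G(2n+7)$ for all $l$. Since $\tau-5\ge625G(\tau)^2$ for $\tau\ge5$,

$$m\le\frac{2n+2}{506\,G(2n+7)^2}=\frac{4(2n+7)^4}{506(2n+6)}<2n^3.$$

Hence all stationary points are admissible when $m\ge2n^3$. □

### C.3. Proof of Theorem 9

Put $\nu=\kappa/(2F)$, so that $n\nu\to\infty$. Lemma C.1 with $\varepsilon=1/2$ gives a regular arc $\hat z$ on $(0,\nu]$ along which $f\to F$.

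We construct a second arc on $[\nu,\infty)$. Use $a_i=(1,\theta u_i)$ for $0\le\theta\le1$, and call a stationary point admissible if $\tau_2\le6$ and $D\le C$. At such a point $w_1>0$ and $w_2\ge0$. Lemma B.1 shows that $Q$ is positive definite and $w_1\ge n^2\mu^2+1$. In a class with $y_ib\ge0$, all $p_i\ge n^2\mu^2$. Thus

$$D\le\frac2{n\mu}<C,\qquad G(\tau_2)\le\sqrt n\,\mu D\le\frac2{\sqrt n}<G(6).$$

For $\theta=0$ and large $\mu$, the global minimizer is admissible, since $\tau_2=5$ and $D\le\kappa/\mu$. Lemma B.2 therefore gives a regular arc $z$ on $[\nu,\infty)$ at $\theta=1$.

We compare the two arcs at $\mu=\nu$, with absolute constants in all $O$ terms.

At $z(\nu)$, (5) gives $t_1\le3n\nu$, and $t_2\le6\nu$. The inequalities $r_i\ge0$ give $|b|\le w_1+\delta w_2$. Also $\xi_i\le2\nu/C=O(\nu^2)$. Hence every $p_i=O(n^2\nu^2)$.

At $\hat z(\nu)$, Lemma B.1 shows that the $n-2$ samples with $u_i=\sqrt n$ have

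$$\hat p_i\ge(\sqrt n-\delta)\hat w_2\ge n^{5/2}\nu^2.$$

The other two have $\hat p_i\ge2\nu/C\ge\nu^2$. Moreover, $\hat\xi_i\ge\xi_i/2$. By (4), each feature term of $H$ is at least $5\ln(5\nu)$ at $\hat z(\nu)$, and it is at most $5\ln(3n\nu)$ at $z(\nu)$. Consequently,

$$H(\hat z(\nu))-H(z(\nu))\ge\tfrac12n\ln n-O(n).$$

By (6), $f(\hat z(\nu))\le2F+O(n\nu)$. Since $2F=\frac49\nu n\ln n$,

$$\Phi_\nu(\hat z(\nu))-\Phi_\nu(z(\nu))\le-\tfrac1{18}\nu n\ln n+O(n\nu)<0.$$

Choose $k\ge1$ with $\mu_0=\beta^{-k}\nu\ge1$. Take $z^l=z(\mu_l)$ for $l<k$ and $z^l=\hat z(\mu_l)$ for $l\ge k$. The last inequality and Lemma A.1 give (8) at every step. □

### C.4. Proof of Theorem 10

Here $u_i=|s_i|$, and both classes occur with probability tending to one. Let $\rho=(2\pi)^{-1/2}$. For fixed $x,x'\ge0$,

$$\Pr(n\rho u^+>x,\ n\rho u^->x')=\Big(1-\frac{x+x'+o(1)}n\Big)^n\to e^{-x-x'}.$$

Thus $F^2/n$ converges in distribution to $2\rho/Z$, where $Z$ is a sum of two independent standard exponential variables. With probability tending to one, $\delta\le n^{-7/8}$. The expected number of $u_i\le n^{-5/8}$ is $O(n^{3/8})$. By Markov's inequality, the counting hypothesis of Lemma C.1 holds with probability tending to one. On that event, $F\le(1-\varepsilon)K\sqrt n$ implies that some central path has $w_1\to0$.

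Conversely, (C.1) shows that any such path has value at least

$$\inf_{\omega\ge0}\big(F\sqrt\omega+2C\max\{1-\omega,0\}\big)=\min\{F,2C\}.$$

By (9) with $\tilde w=(1,0)$ and $\tilde b=0$, its value is at most $K\sqrt{n+4}<2C$. The value therefore lies in $[F,K\sqrt{n+4}]$, and in particular $F\le K\sqrt{n+4}$.

Let $n\to\infty$ and then $\varepsilon\downarrow0$. The probability in question tends to

$$\Pr(2\rho/Z<16\kappa)=\Pr(Z>\lambda)=(1+\lambda)e^{-\lambda}.\qquad\square$$

### C.5. Proof of Proposition 11

For $\mu\in[\mu_{\min},\mu_0]$, choose closed balls about $z(\mu)$ with a common radius at most $\eta$. Take the radius so small that the balls lie in a compact subset of $\Omega$ and $\nabla^2\Phi_\mu$ is uniformly positive definite on them. Enlarge this compact set to contain the initial sublevel set of $\Phi_{\mu_0}$.

Let $U_\mu$ consist of the points of the ball with $\Phi_\mu\le\Phi_\mu(z(\mu))+h$. Such a point is at distance $O(\sqrt h)$ from $z(\mu)$, and by (P3) the next step has length $O(\sqrt h)$. For a small fixed $h>0$, the next iterate therefore stays in the ball. By (P1), it stays in $U_\mu$.

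By (P2) and uniqueness of the stationary point, $z^0\to z(\mu_0)$ as $\epsilon_0\to0$. Any later inner loop that starts in $U_{\mu_k}$ returns a point within $O(\epsilon_0)$ of $z(\mu_k)$, by (P2) and strong convexity. In both cases the returned point lies in $U_{\mu_{k+1}}$ when $\epsilon_0$ and $1-\beta$ are small, uniformly for $\mu_{k+1}\ge\mu_{\min}$. Induction completes the proof. □

### C.6. Proof of Theorem 6

The upper bounds are Theorems 4 and 5. An identically zero feature decouples from the rest of the problem, with $w_j=0$, $t_j=5\mu$, and a positive definite Hessian block. Hence Theorems 7 and 9 extend to every $m\ge2$.

For $m\ge4n$, Theorem 8 gives $R(m,n)\ge\sqrt m/18$. For $m<4n$ and large $n$, Theorem 7 gives $R(m,n)\ge K\sqrt n/2$. Only finitely many pairs remain. For these, the all-zero data have a central path, so $R(m,n)\ge1$. This proves the first lower bound.

By Lemma A.1, sampling a central path gives a monotone run, so $R_\beta\ge R$. Together with Theorem 9, this proves the second lower bound.

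Finally, for each $\varepsilon\in(0,1)$, all large $n$, and all $m\ge2$,

$$(1-\varepsilon)K\sqrt n\le R(m,n)\le K\sqrt{n+2m}.$$

This gives the last assertion. □
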